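\documentclass[11pt,leqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[width=6.5in,height=8.7in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}^m}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title[Mass and zero equidistribution]{A short proof of mass and zero equidistribution for random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random polynomial, equidistribution of zeros, equilibrium measure, contact set, Bergman function}
\subjclass[2020]{32A60, 32U15, 32A25}

\begin{document}

\begin{abstract}
We give a short proof of Bayraktar's equidistribution theorem for random polynomials on $\C$. The weight is of class $\mathscr{C}^{1,1}$ and has super logarithmic growth. The coefficients, taken in an orthonormal basis, are independent with mean zero, variance one and uniformly bounded eighth moments, which covers the iid subgaussian case. We show that almost surely the masses converge to the equilibrium measure and the normalized zero currents converge to the extremal current. One inequality for Monge--Amp\`ere measures on contact sets, obtained by rescaling at a density point, gives both the Bergman asymptotics and the passage from masses to zeros. The proof needs no regularity theory for envelopes, no non-pluripolar products and no assumption on the interior of the support of the equilibrium measure.
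\end{abstract}

\maketitle

\section{Introduction}

Fix a \textit{weight} $\varphi:\C\to\R$ of class $\mathscr{C}^{1,1}$, so that $\nabla\varphi$ is locally Lipschitz, and suppose that for some $\epsilon>0$
\begin{equation}\label{growth}
\varphi(z)\geq(1+\epsilon)\log\|z\|\quad\text{when $\|z\|$ is large.}
\end{equation}
The polynomials of degree at most $n$ form a space $\pn$ of dimension $d_n=\binom{n+m}{m}$. Writing $dV$ for Lebesgue measure, we give it the Hilbert norm
$$\|p\|_n^2:=\int_{\C}|p|^2e^{-2n\varphi}\,dV.$$
Here and below $n\geq n_0$, where $n_0>m/\epsilon$ is a fixed integer, so that the integral is finite. Choose any orthonormal basis $P_1^n,\dots,P_{d_n}^n$ of $\pn$ and form the \textit{random polynomial}
$$f_n=\sum_{j=1}^{d_n}c_j^nP_j^n.$$

Let $\LL$ be the class of plurisubharmonic (psh) functions $u\not\equiv-\infty$ on $\C$ such that $u-\log^+\|z\|$ is bounded above. With $dd^c=\frac i\pi\partial\overline\partial$, the \textit{extremal function}, the \textit{equilibrium measure} and its support are
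$$\varphi_e:=\sup\{u\in\LL: u\leq\varphi\},\qquad \mu:=(dd^c\varphi_e)^m,\qquad S:=\operatorname{supp}\mu.$$
This note gives a new proof of the following result, which for iid subgaussian coefficients is the main theorem of Bayraktar \cite[Theorem 1.1]{Ba}.

\begin{thm}\label{main}
Let $\varphi$ be a $\mathscr{C}^{1,1}$ weight satisfying \eqref{growth}. Suppose that for each $n$ the real or complex random variables $c_1^n,\dots,c_{d_n}^n$ are independent, and that
\begin{equation}\label{coef}
\E[c_j^n]=0,\qquad \E|c_j^n|^2=1,\qquad \sup_{j,n}\E|c_j^n|^8<\infty.
\end{equation}
Then almost surely
\begin{equation}\label{massconv}
\frac1{d_n}|f_n|^2e^{-2n\varphi}\,dV\to\mu
\end{equation}
in the weak-star topology of measures on $S$, and the mass outside $S$ tends to zero. Moreover, almost surely $f_n\neq0$ for large $n$ and
$$\frac1n[Z_{f_n}]\to dd^c\varphi_e$$
in the sense of currents.
\end{thm}

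Subgaussian variables have moments of all orders, so \eqref{coef} holds under the hypotheses of \cite{Ba}. The definition of the equilibrium measure in \cite{Ba} carries a factor $1/m!$. That factor belongs with the normalization $n^{-m}$ in place of $1/d_n$; the measures in \eqref{massconv} have expected mass one, so we use the probability measure $\mu$.

The study of zeros of random polynomials began in one variable, notably with Kac \cite{Kac} and Hammersley \cite{Ham}. For orthonormal bases in several variables see \cite{BS,BL,BD,BBL} and the references there. The idea of reading off the zeros from the mass is due to Nonnenmacher and Voros \cite{NV} and to Shiffman and Zelditch \cite{SZ}. Zelditch \cite{Zel} took it up for metrics that are not positively curved.

The proof in \cite{Ba} combines Berman's diagonal and off-diagonal Bergman kernel asymptotics \cite{Be}, the Hanson--Wright inequality, and Dinew's domination principle for non-pluripolar Monge--Amp\`ere measures. Recently Bayraktar and Bojnik \cite{BB} proved mass equidistribution for big line bundles with continuous metrics, under a sharp moment condition weaker than ours. They start from the Bergman measure theorem of Berman, Boucksom and Witt Nystr\"om \cite{BBWN}. In both papers the step from masses to zeros uses non-pluripolar products and a domination principle, and it is proved under the extra hypothesis
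\begin{equation}\label{interior}
\mu(\operatorname{Int}S)=1
\end{equation}
(see \cite[Theorem 2.4]{Ba} and \cite[Theorem 1.2]{BB}). This hypothesis can fail for $\mathscr{C}^{1,1}$ weights (Example \ref{cantor}), so those arguments do not reach all the weights in Theorem \ref{main}.

Our proof quotes none of these results and does not need \eqref{interior}. It rests on one observation: a locally bounded psh function lying below $\varphi$ has at least as much Monge--Amp\`ere mass as $\varphi$ on the set where the two agree (Lemma \ref{contact}). Such a function in $\LL$ has total mass at most one, and we use this bound twice. First, it forces the elementary upper estimate for the Bergman function to be sharp. Second, it shows that a limit of $\frac1n\log|f_n|$ which agrees with $\varphi$ on $S$ has no mass to spare, and so must be $\varphi_e$. The only probabilistic input is a fourth moment estimate.

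Several of the ingredients are known as statements. Lemma \ref{contact} is a version of one half of an identity of Di Nezza and Trapani \cite{DT}, and Lemma \ref{unique} is close to their Corollary 3.4(v). Their proofs depend on the second order regularity of envelopes. We replace that theory by a rescaling at a density point, followed by the familiar use of Fatou's lemma on regularizations (cf.\ \cite{Bl,Bo}; see \cite{APR} for a related result on level sets). Proposition \ref{berman} is Berman's theorem \cite{Be}. We keep his scheme of an upper bound and a dimension count, but do not need the $\mathscr{C}^{1,1}$ regularity of $\varphi_e$. Lemma \ref{moment} is classical \cite{Wh,BaiS}. All of these are proved below.

The deterministic part of the argument occupies \S\ref{S2} and ends with the implication from masses to zeros (Theorem \ref{basic}). In \S\ref{S3} we prove the moment estimate and deduce Theorem \ref{main}.

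\section{Masses and Zeros of Weighted Polynomials}\label{S2}

Throughout, $\varphi$ is a $\mathscr{C}^{1,1}$ weight satisfying \eqref{growth}. From pluripotential theory we use two textbook facts.

\begin{itemize}
\item[(A)] \textit{Compactness and Hartogs' lemma} \cite[Theorems 3.2.12 and 3.2.13]{Ho}. A sequence of psh functions on $\C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence $u_k$ converging in $L^1_{loc}$ to a psh function $u$. In the second case $\limsup_k\sup_K(u_k-h)\leq\sup_K(u-h)$ for every compact set $K$ and continuous function $h$.
\item[(B)] \textit{The Monge--Amp\`ere operator} \cite{BT}, \cite[\S3.4 and \S5.6]{Kl}. For locally bounded psh $v$, the positive measure $(dd^cv)^m$ is weakly continuous along decreasing sequences. On an open set where $v$ is smooth it equals $m!(2/\pi)^m\det[v_{j\bar k}]\,dV$. If also $v\in\LL$, its total mass is at most one.
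\end{itemize}
We fix a smooth radial function $\chi\geq0$ of integral one supported in the unit ball, and put $\chi_r(z)=r^{-2m}\chi(z/r)$. If $v$ is psh, then $v*\chi_r$ is smooth and psh and decreases to $v$ as $r\downarrow0$. It lies in $\LL$ when $v$ does.

Let $M$ be the maximum of $\varphi$ on the closed unit ball. If $u\in\LL$ and $u\leq M$ on that ball, then $u\leq M+\log^+\|z\|$, by the maximum principle on complex lines through the origin. By \eqref{growth} there is $R\geq1$ such that $M+\log\|z\|\leq\varphi(z)$ for $\|z\|\geq R$. Hence
\begin{equation}\label{loc}
u\in\LL\ \text{ and }\ u\leq\varphi\ \text{on}\ \{\|z\|\leq R\}\quad\Longrightarrow\quad u\leq\varphi_e\leq\varphi\ \text{on}\ \C.
\end{equation}
Choose a constant $C_0$ so that the smooth, strictly psh function $\psi_0:=\frac12\log(1+\|z\|^2)-C_0$ lies below $\varphi$. Then $\psi_0\leq\varphi_e\leq M+\log^+\|z\|$. The upper semicontinuous regularization of $\varphi_e$ is in $\LL$ and lies below $\varphi$, so it equals $\varphi_e$. Thus $\varphi_e$ is a locally bounded element of $\LL$, and the \textit{contact set} $D:=\{\varphi_e=\varphi\}$ is compact.

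By Rademacher's theorem, $\nabla\varphi$ is differentiable at almost every point $a$. We call such points \textit{regular}. At a regular point
\begin{equation}\label{taylor}
\varphi(a+w)=\varphi(a)+\ell_a(w)+Q_a(w)+o(\|w\|^2),
\end{equation}
with $\ell_a$ real linear and $Q_a$ a real quadratic form. The mean of $Q_a(e^{i\theta}w)$ over $\theta$ is the Hermitian form $H_a(w)=\sum\varphi_{j\bar k}(a)w_j\overline{w_k}$, whose matrix is the complex Hessian of $Q_a$. We set
\begin{equation}\label{rho}
\rho(a):=m!\Big(\int_{\C}e^{-2H_a}\,dV\Big)^{-1}=
\begin{cases}
m!(2/\pi)^m\det[\varphi_{j\bar k}(a)]&\text{if $H_a$ is positive definite,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The second equality follows by diagonalizing $H_a$.

\subsection{Contact Inequality}

\begin{lem}\label{contact}
If $v$ is a locally bounded psh function on $\C$ and $v\leq\varphi$, then
$$(dd^cv)^m\geq\one_{\{v=\varphi\}}\,\rho\,dV.$$
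\end{lem}

\begin{proof}
Almost every point $a$ of $E:=\{v=\varphi\}$ is regular and is a Lebesgue density point of $E$. Fix such a point and put
$$v_r(w):=r^{-2}\big(v(a+rw)-\varphi(a)-r\ell_a(w)\big).$$
Define $\varphi_r$ in the same way from $\varphi$. The $v_r$ are psh and $v_r\leq\varphi_r$, while $\varphi_r\to Q_a$ locally uniformly as $r\to0$ by \eqref{taylor}. Since $a$ is a density point, the part of any fixed ball where $v_r\neq\varphi_r$ has volume tending to zero. So $v_r\to Q_a$ locally in measure, and by (A) also in $L^1_{loc}$.

The functions $(v*\chi_r)(a+rw)$ and $r^2(v_r*\chi)(w)$ differ by an affine function of $w$. Therefore
$$(v*\chi_r)_{j\bar k}(a)=(v_r*\chi)_{j\bar k}(0)\to(Q_a*\chi)_{j\bar k}(0)=\varphi_{j\bar k}(a).$$
In particular $H_a\geq0$, and the density of $(dd^c(v*\chi_r))^m$ at $a$ tends to $\rho(a)$. For every continuous $g\geq0$ with compact support, (B) and Fatou's lemma now give
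$$\int g\,(dd^cv)^m=\lim_{r\to0}\int g\,\big(dd^c(v*\chi_r)\big)^m\geq\int_Eg\rho\,dV.\qedhere$$
\end{proof}

\subsection{Bergman Function Asymptotics}

Put
$$K_n:=\sum_{j=1}^{d_n}|P_j^n|^2,\qquad b_n:=\frac1{d_n}K_ne^{-2n\varphi},$$
so that $\int b_n\,dV=1$. By the Cauchy--Schwarz inequality, $K_n(a)$ is the maximum of $|p(a)|^2$ over all $p\in\pn$ with $\|p\|_n=1$.

\begin{prop}\label{berman}
There is a constant $C$ such that for all $n\geq n_0$
\begin{equation}\label{decay}
b_n\leq Ce^{-2n(\varphi-\varphi_e)}\quad\text{on }\C.
\end{equation}
Moreover $b_n\to\one_D\rho$ in $L^1(\C)$, and $\mu=\one_D\rho\,dV$. In particular $\mu$ is a probability measure and $S\subset D$.
\end{prop}

\begin{proof}
For $a,w\in\C$ let
$$\delta_a(w):=\frac1{2\pi}\int_0^{2\pi}\varphi(a+e^{i\theta}w)\,d\theta-\varphi(a).$$
For $p\in\pn$, the sub-mean value property of $\log|p|$ and the convexity of the exponential give
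$$|p(a)|^2e^{-2n\varphi(a)}e^{-2n\delta_a(w)}\leq\frac1{2\pi}\int_0^{2\pi}\big(|p|^2e^{-2n\varphi}\big)(a+e^{i\theta}w)\,d\theta.$$
The integral of the right side over $w\in\C$ is $\|p\|_n^2$. Maximizing over $\|p\|_n=1$ and replacing $w$ by $w/\sqrt n$, we get
\begin{equation}\label{morse}
b_n(a)\int_{\C}e^{-2n\delta_a(w/\sqrt n)}\,dV(w)\leq\frac{n^m}{d_n}\leq m!.
\end{equation}

Since $\nabla\varphi$ is locally Lipschitz, $n\delta_a(w/\sqrt n)$ is bounded uniformly in $n$ for $\|a\|\leq R$ and $\|w\|\leq1$. So \eqref{morse} gives $b_n\leq C$ on $\{\|z\|\leq R\}$. Applying \eqref{loc} to $\frac1{2n}\log\frac{K_n}{Cd_n}\in\LL$ proves \eqref{decay}.

At a regular point, $n\delta_a(w/\sqrt n)\to H_a(w)$ by \eqref{taylor}. Hence $\limsup b_n(a)\leq\rho(a)$ by \eqref{morse}, Fatou's lemma and \eqref{rho}. Off $D$ we have $b_n\to0$ by \eqref{decay}. So with $b:=\one_D\rho$ we have $(b_n-b)^+\to0$ almost everywhere. These functions are dominated by $Ce^{-2n_0(\varphi-\varphi_e)}$, which is integrable by \eqref{growth}. Therefore $\int(b_n-b)^+dV\to0$.

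On the other hand, Lemma \ref{contact} with $v=\varphi_e$ and (B) show that $b\,dV\leq\mu$ and $\int b\,dV\leq\mu(\C)\leq1$. Thus
$$\int|b_n-b|\,dV=2\int(b_n-b)^+dV+\int b\,dV-1\leq2\int(b_n-b)^+dV\to0.$$
It follows that $\int b\,dV=1$, and this forces $b\,dV=\mu$.
\end{proof}

\subsection{From Masses to Zeros}

The next lemma takes the place of the domination principle. The perturbation by a strictly psh function in its proof is the usual device in comparison arguments.

\begin{lem}\label{unique}
If $u\in\LL$ satisfies $u\leq\varphi$ on $\C$ and $u=\varphi$ on $S$, then $u=\varphi_e$.
\end{lem}

\begin{proof}
Fix $0<t<1$ and take $r$ so small that $\varphi*\chi_r\leq\varphi+t$ on $\{\|z\|\leq R\}$. By \eqref{loc}, $\varphi_e*\chi_r-t\leq\varphi$ everywhere. So
$$\psi:=(1-t)(\varphi_e*\chi_r-t)+t\psi_0$$
is a smooth, strictly psh element of $\LL$ lying below $\varphi$.

The function $v:=\max(u,\psi)\in\LL$ is locally bounded, lies below $\varphi$, and equals $\varphi$ on $S$. By Lemma \ref{contact} and Proposition \ref{berman}, the measure $(dd^cv)^m$ gives $S$ mass at least $\int_S\rho\,dV=1$. By (B) it has no mass outside $S$. But the open set $\{u<\psi\}$ is disjoint from $S$, and on it $(dd^cv)^m=(dd^c\psi)^m$ has positive density. So this set is empty, and
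$$u\geq\psi\geq(1-t)(\varphi_e-t)+t\psi_0.$$
Letting $t\to0$ gives $u\geq\varphi_e$. The reverse inequality holds by the definition of $\varphi_e$.
\end{proof}

\begin{thm}\label{basic}
Let $\varphi$ be a $\mathscr{C}^{1,1}$ weight satisfying \eqref{growth}. Suppose that $p_n\in\pn$ satisfy $\limsup\frac1n\log\|p_n\|_n\leq0$ and that
$$\nu_n:=\frac1{d_n}|p_n|^2e^{-2n\varphi}\,dV\to\mu$$
in the weak-star topology of measures on $S$. Then $p_n\neq0$ for large $n$ and $\frac1n\log|p_n|\to\varphi_e$ in $L^1_{loc}(\C)$. Consequently $\frac1n[Z_{p_n}]\to dd^c\varphi_e$ in the sense of currents.
\end{thm}

Theorem 2.4 of \cite{Ba} allows continuous weights on more general sets, but assumes \eqref{interior}. The following example shows that \eqref{interior} is a real restriction for the weights considered here.

\begin{example}\label{cantor}\normalfont
Let $m=1$ and let $F\subset[1,2]$ be a Cantor set of positive length. Let $\sigma$ be normalized area measure on $\{|z|\in F\}$, and put $U(z)=\int\log|z-\zeta|\,d\sigma(\zeta)$. Then $U\in\LL$ is radial, and its radial derivative $\sigma(\{|\zeta|\leq s\})/s$ is Lipschitz in $s$ and vanishes for $s\leq1$. Hence $\varphi:=U+\max(|z|-3,0)^2$ is a $\mathscr{C}^{1,1}$ weight satisfying \eqref{growth}. On $\{|z|<3\}$ we have $U\leq\varphi_e\leq\varphi=U$, so $\mu=\sigma$ there. Both are probability measures, so $\mu=\sigma$ on $\mathbb{C}$, and $S$ has empty interior.
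\end{example}

\begin{proof}[Proof of Theorem \ref{basic}]
Since $\nu_n(S)\to1$, we have $p_n\neq0$ for large $n$. Put $u_n:=\frac1n\log|p_n|$. By \eqref{decay},
$$|p_n|^2\leq\|p_n\|_n^2K_n\leq Cd_n\|p_n\|_n^2\,e^{2n\varphi_e},$$
so $u_n\leq\varphi_e+o(1)$ uniformly on $\C$. If $B$ is a closed ball centered at a point $a\in S$, then $\liminf\nu_n(B)\geq\mu(\operatorname{Int}B)>0$. As $\nu_n(B)\leq\operatorname{vol}(B)\exp\big(2n\sup_B(u_n-\varphi)\big)$, this gives
\begin{equation}\label{lower}
\liminf_{n\to\infty}\,\sup_B\,(u_n-\varphi)\geq0.
\end{equation}

By (A) and \eqref{lower}, every subsequence of $(u_n)$ has a further subsequence converging in $L^1_{loc}$ to a psh function $u$. We have $u\leq\varphi_e$ almost everywhere, hence everywhere, so $u\in\LL$. Hartogs' lemma and \eqref{lower} give $\sup_B(u-\varphi)\geq0$. Shrinking $B$ to $a$ and using the upper semicontinuity of $u$, we get $u(a)\geq\varphi(a)$. Thus $u=\varphi$ on $S$, and $u=\varphi_e$ by Lemma \ref{unique}. Therefore $u_n\to\varphi_e$ in $L^1_{loc}$. The last assertion follows from the Poincar\'e--Lelong formula $\frac1n[Z_{p_n}]=dd^cu_n$.
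\end{proof}

\section{Masses and Zeros of Random Polynomials}\label{S3}

\subsection{Random Quadratic Forms}

We include the standard martingale proof of the following estimate (cf.\ \cite[Lemma B.26]{BaiS}).

\begin{lem}\label{moment}
Let $c_1,\dots,c_N$ be independent real or complex random variables with $\E[c_j]=0$, $\E|c_j|^2=1$ and $\E|c_j|^8\leq\Lambda$. There is a constant $C_\Lambda$, depending only on $\Lambda$, such that for every Hermitian matrix $A=[a_{jk}]$
$$\E\Big|\sum_{j,k}a_{jk}\overline{c_j}c_k-\operatorname{Tr}A\Big|^4\leq C_\Lambda\Big(\sum_{j,k}|a_{jk}|^2\Big)^2.$$
\end{lem}

\begin{proof}
Suppose that $\E[Y\mid X]=0$, and write $x=\|X\|_{L^4}$ and $y=\|Y\|_{L^4}$. In the expansion of $|X+Y|^4$ the term linear in $Y$ has mean zero. So H\"older's inequality gives
$$\E|X+Y|^4\leq x^4+6x^2y^2+4xy^3+y^4\leq(x^2+4y^2)^2.$$
By induction, martingale differences $Y_k$ satisfy
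\begin{equation}\label{mart}
\Big\|\sum_kY_k\Big\|_{L^4}^2\leq4\sum_k\|Y_k\|_{L^4}^2.
\end{equation}
The quantity to be estimated is the sum of the martingale differences
$$Y_k=a_{kk}(|c_k|^2-1)+2\operatorname{Re}(\overline{c_k}W_k),\qquad W_k:=\sum_{j<k}a_{kj}c_j.$$
By \eqref{mart}, $\|W_k\|_{L^4}^2\leq C\sum_{j<k}|a_{kj}|^2$, where $C$ depends only on $\Lambda$. Since $c_k$ and $W_k$ are independent, $\|Y_k\|_{L^4}^2\leq C'\sum_{j\leq k}|a_{kj}|^2$, with $C'$ again depending only on $\Lambda$. A second application of \eqref{mart} finishes the proof.
\end{proof}

\subsection{Almost Sure Equidistribution}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\nu_n:=\frac1{d_n}|f_n|^2e^{-2n\varphi}dV$, and let $g:\C\to\R$ be a bounded Borel function. Then
$$\int g\,d\nu_n=\frac1{d_n}\sum_{j,k}a_{jk}\overline{c_j^n}c_k^n,\qquad a_{jk}:=\int_{\C}g\,\overline{P_j^n}P_k^n\,e^{-2n\varphi}\,dV.$$
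The matrix $[a_{jk}]$ is Hermitian with trace $d_n\int gb_n\,dV$. Bessel's inequality, applied to $gP_k^n$, gives $\sum_j|a_{jk}|^2\leq\sup|g|^2$ for each $k$. So by Lemma \ref{moment},
$$\E\sum_{n\geq n_0}\Big|\int g\,d\nu_n-\int gb_n\,dV\Big|^4\leq C_\Lambda\sup|g|^4\sum_{n\geq n_0}\frac1{d_n^2}<\infty.$$
The terms of the series on the left therefore tend to zero almost surely. By Proposition \ref{berman}, $\int gb_n\,dV\to\int g\,d\mu$. Hence $\int g\,d\nu_n\to\int g\,d\mu$ almost surely.

Apply this to $g=1$, to $g=\one_S$, and to a countable dense family of real continuous functions on $S$, extended by zero. Outside a single null event we obtain $\nu_n(\C)\to1$, $\nu_n(\C\setminus S)\to0$, and convergence on the dense family. Since the total masses are bounded, \eqref{massconv} follows by uniform approximation. Finally, $\|f_n\|_n^2=d_n\nu_n(\C)\sim d_n$. So Theorem \ref{basic} applies to $(f_n)$ outside the same null event and gives $\frac1n[Z_{f_n}]\to dd^c\varphi_e$.
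\end{proof}

\end{document}
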